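\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[margin=1.0in,letterpaper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Global identification from two local snapshots for the multidimensional
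stochastic heat equation driven by space-only noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline \\[-.2em]
\textsc{Abstract}: \ &
We study the equation $\partial_tu=\dv(\theta(x)\nabla u)+\sigma(x)\dot W(x)$ with zero initial and boundary data in a smooth domain $G\subset\bR^d$, $d\ge2$. Here $\dot W$ is a space-only white noise, $\theta$ is smooth, $\sigma$ is continuous, and both lie between positive constants. One realization is observed at two times in an arbitrarily small ball. For bounded domains we prove that any two distinct triples $(G,\theta,\sigma)$ give mutually singular laws to this observation, even if they differ only far from the ball. The same holds for unbounded domains if $\sigma$ is known in the ball, and for closed Riemannian manifolds up to isometry. No geometric or genericity condition is needed. For $d=2,3$ and $\sigma$ known in the ball, a strongly consistent estimator of $(G,\theta,\sigma)$ from grid samples exists on every $\sigma$-compact continuous family of models that have either a bounded domain and simple spectrum, or no eigenvalues. Identification fails with one snapshot, and it fails in dimension one.
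\\[0.5em]
\textsc{Keywords:} \ & SPDEs, space-only noise, nonparametric estimation, discrete sampling, singular Gaussian measures, passive imaging, boundary control method. \\
\textsc{MSC2020:} \ & Primary 60H15; Secondary 35R30, 60G30, 62M40\\[1em]
\hline
\end{tabular}
}

\section{Introduction}\label{sec:intro}

Statistical procedures for stochastic partial differential equations (SPDEs) typically recover a coefficient at the place where the solution is measured. See the survey \cite{Cialenco2018}, and \cite{AR2021,PR2024} for nonparametric estimation of a diffusivity under space-time white noise. A noise that does not depend on time produces a much more rigid experiment. For the heat equation on an interval with such a noise, Cialenco, Kim and Lototsky \cite{CKL2020} found that a constant diffusivity can be computed exactly from one Fourier mode at a few times. A Fourier mode involves the solution on the entire domain, and for this reason Cialenco and Kim \cite{CK2022} turned to samples taken in a window. In dimension one they estimated either of the constants $\theta,\sigma$ when the other is known. They also showed that averaging their estimators over several times does not reduce the asymptotic variance.

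This leaves a basic question: how much does a window know about the equation? We show that in dimensions two and higher it knows all of it, as soon as it is observed twice. We consider
\begin{equation}\label{eq:main}
\begin{cases}
\partial_tu(t,x)=\dv\big(\theta(x)\nabla u(t,x)\big)+\sigma(x)\dot W(x), & t>0,\ x\in G\subset\bR^d,\\
u(0,\cdot)=0,\qquad u(t,\cdot)|_{\partial G}=0,
\end{cases}
\end{equation}
where $\dot W$ is a Gaussian white noise in space. A \emph{model} is a triple $\fm=(G,\theta,\sigma)$ in which $G$ is a connected open set with smooth boundary ($G=\bR^d$ is allowed), $\theta\in C^\infty(\overline G)$, $\sigma\in C(\overline G)$, and both functions lie between positive constants. We fix times $0<t_1<t_2$ and an open ball $O$, and consider only models with $\overline O\subset G$. The data are the restrictions of $u(t_1,\cdot)$ and $u(t_2,\cdot)$ to $O$, for a single realization. The noise is not observed.

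The closest earlier results come from inverse problems. The boundary control method \cite{BK1992,KKL2001} recovers a Riemannian manifold from its eigenvalues and from local values of its \emph{normalized} eigenfunctions. Helin, Lassas, Oksanen and Saksala \cite{HLOS2018}, following \cite{HLO2014}, obtain the input for this method by correlating, over an infinite time, a wave driven by space-time white noise in a non-trapping medium. An unknown static source in a bounded domain allows no such averaging, and it destroys the normalization. Feizmohammadi, Krupchyk and Uhlmann \cite[Theorem~1.11]{FKU2024} recover a closed manifold from unnormalized eigenfunctions. They require a window that satisfies a non-trapping or observability condition and contains some point together with all the points farthest from it. For windows of this kind, Feizmohammadi and Krupchyk \cite{FK2025} prove generic uniqueness from one passive measurement of a heat flow over a time interval; see \cite{Feiz2025} for dimension one. These works treat smooth deterministic data. In our problem the white noise takes the place of their hypotheses on the window.

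The \textbf{main contributions} are the following. \textbf{First}, for $d\ge2$ we prove that any two distinct models with bounded domains give mutually singular laws to the data (Theorem~\ref{th:main}). Thus one realization decides between them without error, wherever they differ. Nothing has to be known in advance, even inside $O$, and eigenvalues may have any multiplicity. For unbounded domains the same is true if $\sigma$ is known on $O$. \textbf{Second}, for $d=2,3$ and $\sigma$ known on $O$, we show that the whole model can be estimated consistently from samples on a grid in $O$ (Theorem~\ref{th:est}). This holds on every $\sigma$-compact continuous family of models, each of which has either a bounded domain and simple spectrum, or no eigenvalues. \textbf{Third}, the singularity theorem holds on closed Riemannian manifolds, which are identified up to isometry (Theorem~\ref{th:manifold}). \textbf{Fourth}, Section~\ref{sec:counter} shows that neither the number of snapshots nor the dimension can be lowered.

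The proof starts from the fact that two centered Gaussian laws which are not singular have the same Cameron--Martin space. Here this means that every deterministic $L^2$ source in one model can be imitated on $O$ by a source in the other. Comparing the two snapshots at high frequency, we deduce that the diffusivities agree on $O$. The two sources then generate the same \emph{waves} on $O$, and this reveals which geodesic balls are covered by unions of other balls. Such inclusions determine the metric. The last step, and the insight that it needs only the topology of $L^2$ and not its inner product, are adapted from the work of Lassas and Oksanen \cite{LO2014} on disjoint boundary data. There the topology is supplied by a controllability or Hassell--Tao condition. Here it is supplied by the noise.

Section~\ref{sec:analytic} contains the deterministic part of the argument and Section~\ref{sec:stats} the statistical part. Open questions are listed in Section~\ref{sec:future}. The longer computations, and the known theorems that we use, are collected in the appendix.

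\section{Analytical properties of the solution}\label{sec:analytic}

Let $L=-\dv(\theta\nabla\,\cdot\,)$ be the self-adjoint operator on $L^2(G)$ with form domain $H^1_0(G)$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ product and norm, and extend functions on $G$ by zero. Put
\[
a_t(\lambda):=\int_0^te^{-s\lambda}\dif s,\qquad
b(\lambda):=a_{t_2}(\lambda)-a_{t_1}(\lambda)=\int_{t_1}^{t_2}e^{-s\lambda}\dif s,\qquad\lambda\ge0.
\]
If $W$ is an isonormal Gaussian process on $L^2(\bR^d)$, the mild solution of \eqref{eq:main} is given by
\begin{equation}\label{eq:mild}
\ip{u(t)}{\varphi}=W\big(\sigma\,a_t(L)\varphi\big),\qquad\varphi\in C_c^\infty(G).
\end{equation}
We use elliptic regularity freely. In particular, for every compact $K\subset\overline G$ and every $k$, the domain of a sufficiently high power of $L$ maps continuously into $C^k(K)$.

A tilde marks the objects attached to a second model $\wt\fm$. Let $V\subset G\cap\wt G$ be open, $f\in L^2(G)$ and $\wt f\in L^2(\wt G)$. We write
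\[
f\sim\wt f\ \text{ on }V\qquad\text{if}\qquad F(L)f=F(\wt L)\wt f\ \text{ on }V\text{ for every bounded Borel function }F.
\]
Our first lemma says that one function $F$ is enough where the diffusivities agree.

\begin{lemma}\label{lem:cont}
Let $V\subset G\cap\wt G$ be a connected open set on which $\theta=\wt\theta$. If $b(L)f=b(\wt L)\wt f$ on a nonempty open set $V_0\subset V$, then $f\sim\wt f$ on $V$. In particular, $b(L)f=0$ on $O$ implies $f=0$, so that $b(L)C_c^\infty(O)$ is dense in $L^2(G)$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(V)$ let $\nu_\varphi$ be the finite signed measure on $[0,\infty)$ defined by
\[
\int F\dif\nu_\varphi=\ip{F(L)f}{\varphi}-\ip{F(\wt L)\wt f}{\varphi}.
\]
If $\varphi\in C_c^\infty(V_0)$, then $L^n\varphi=\wt L^n\varphi\in C_c^\infty(V_0)$. Testing the hypothesis against these functions shows that all moments of $b\,\nu_\varphi$ vanish. Since $b(\lambda)\le t_2e^{-t_1\lambda}$, the Fourier transform of $b\,\nu_\varphi$ is analytic in a strip, and hence it is zero. As $b>0$, we get $\nu_\varphi=0$. Thus $f\sim\wt f$ on $V_0$.

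The function $v(s,\cdot)=e^{-s\sqrt L}f-e^{-s\sqrt{\wt L}}\wt f$ solves $\partial_s^2v+\dv(\theta\nabla v)=0$ in $(0,\infty)\times V$ and vanishes on $(0,\infty)\times V_0$. By elliptic unique continuation it vanishes on $(0,\infty)\times V$. Uniqueness of the Laplace transform now gives $\nu_\varphi=0$ for all $\varphi\in C_c^\infty(V)$. For the last assertion take $\wt\fm=\fm$, $\wt f=0$ and $V=G$.
\end{proof}

We equip $G$ with the Riemannian metric $g=\theta^{-1}|\mathrm dx|^2$. Its distance is denoted by $\sd$, and its open balls by $B(z,r)$.

\begin{lemma}\label{lem:ball}
Suppose that $f\sim\wt f$ on a neighborhood of $z$, and that $B(z,r)$ and $\wt B(z,r)$ are relatively compact in $G$ and $\wt G$, respectively. Then $f=0$ on $B(z,r)$ if and only if $\wt f=0$ on $\wt B(z,r)$.
\end{lemma}

\begin{proof}
Let $f=0$ on $B(z,r)$ and let $r'<r$. By finite speed of propagation, $\cos(s\sqrt L)f=0$ on $B(z,r-r')$ for $|s|\le r'$. Hence $\wt w(s)=\cos(s\sqrt{\wt L})\wt f$ vanishes on a fixed neighborhood of $z$ for $|s|\le r'$. Convolve $\wt w$ in $s$ with a mollifier supported in $(-\delta,\delta)$. The result $\wt w_\delta$ is a smooth solution of $(\partial_s^2+\wt L)\wt w_\delta=0$, and Tataru's Theorem~\ref{th:tataru} gives $\wt w_\delta(0)=0$ on $\wt B(z,r'-\delta)$. Since $\wt w_\delta(0)\to\wt f$ in $L^2$, it remains to let $\delta\to0$ and $r'\to r$. The converse follows by symmetry.
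\end{proof}

The next statement is purely geometric. It is a local form of the reconstruction from inclusions of domains of influence in \cite[Section~4]{LO2014}; see also \cite{HLOS2018}.

\begin{proposition}\label{prop:geom}
Let two Riemannian manifolds, with metrics $g$ and $\wt g$, share an open set $V$ on which $g=\wt g$. Let $\rho>0$, and assume that both injectivity radii are at least $10\rho$ at every point of $V$. For $z_0,z_1,z_2\in V$ and $r_0,r_1,r_2\in(0,5\rho)$ write $B_i=B(z_i,r_i)$ and $\wt B_i=\wt B(z_i,r_i)$. Suppose that for all such choices
\begin{equation}\label{eq:incl}
\wt B_0\subset\wt B_1\cup\wt B_2\quad\Longrightarrow\quad B_0\subset\overline{B_1\cup B_2},
\end{equation}
and that the same holds with the two manifolds exchanged. Then, for every $p\in V$, the map $\Phi=\wt{\exp}_p\circ\exp_p^{-1}:B(p,\rho)\to\wt B(p,\rho)$ satisfies $\Phi^*\wt g=g$, and it is the identity near $p$.
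\end{proposition}

\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

We can now show that the mere \emph{set} of local responses, without any knowledge of which source produced which response, determines the medium.

\begin{theorem}\label{th:rigid}
Let $d\ge2$ and $\theta=\wt\theta$ on $O$. Suppose that for every $f\in C_c^\infty(G)$ there is $\wt f\in L^2(\wt G)$ such that $b(L)f=b(\wt L)\wt f$ on $O$, and that the same holds with the two models exchanged. Then $G=\wt G$ and $\theta=\wt\theta$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the connected component containing $O$ of the interior of $\{x\in G\cap\wt G:\theta(x)=\wt\theta(x)\}$. By Lemma~\ref{lem:cont}, every pair $f,\wt f$ as in the hypothesis satisfies $f\sim\wt f$ on $\Omega$.

\smallskip\noindent
\textit{Step 1: $\Omega$ is closed in $G\cap\wt G$.} Let $x_*\in\overline\Omega\cap G\cap\wt G$. Choose $\rho>0$ and an open neighborhood $V_*$ of $x_*$ on which the injectivity radii of $(G,g)$ and $(\wt G,\wt g)$ are at least $10\rho$. Put $V=V_*\cap\Omega$.

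We check \eqref{eq:incl}. If it failed, there would be a nonzero $f\in C_c^\infty(B_0\setminus\overline{B_1\cup B_2})$. By Lemma~\ref{lem:ball}, the corresponding $\wt f$ vanishes on $\wt B_1\cup\wt B_2$, and therefore on $\wt B_0$. The same lemma then gives $f=0$ on $B_0$, a contradiction. The exchanged implication is proved in the same way.

Take $p\in V$ with $\sd(p,x_*)<\rho$, and let $\Phi$ be given by Proposition~\ref{prop:geom}. The identity $\Phi^*\wt g=g$ reads
\[
(D\Phi)^{\top}D\Phi=\frac{\wt\theta\circ\Phi}{\theta}\,I .
\]
So $\Phi$ is a smooth conformal map of the connected open set $B(p,\rho)\subset\bR^d$. Such a map is real analytic: it is holomorphic or antiholomorphic if $d=2$, and it is a M\"obius transformation if $d\ge3$, by Liouville's theorem. Being the identity near $p$, it is the identity everywhere. Hence $B(p,\rho)\subset G\cap\wt G$ and $\theta=\wt\theta$ on this ball. It follows that $x_*\in B(p,\rho)\subset\Omega$.

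\smallskip\noindent
\textit{Step 2: $\Omega=G=\wt G$.} If $\Omega\ne G$, there is a point $x\in G\cap\partial\Omega$, and Step~1 shows that $x\in\partial\wt G$. Take $f\in C_c^\infty(G)$ with $f(x)=1$. For $t>0$ we have $e^{-tL}f=e^{-t\wt L}\wt f$ on $\Omega$. The right side is continuous up to $\partial\wt G$ and vanishes there, so $(e^{-tL}f)(x)=0$. On the other hand, $e^{-tL}f\to f$ as $t\to0$ in the domain of every power of $L$, hence pointwise. This contradiction shows that $\Omega=G$. By symmetry, $\Omega=\wt G$.
\end{proof}

\section{Statistical analysis}\label{sec:stats}

We first assume that the two snapshots are available on all of $O$, and then pass to samples on a grid.

\subsection{Continuous observations of $u$}\label{sec:contobs}

Let $\bP_\fm$ be the law, under the model $\fm$, of the family
\[
\big\{\ip{u(t_j)}{\varphi}:\ j=1,2,\ \varphi\in C_c^\infty(O)\big\}.
\]
We need a multidimensional substitute for the quadratic variation used in \cite{CK2022}. Fix a smooth $\psi$ with $\|\psi\|=1$ and compact support in $\{1/2<|y|<1\}$, and put $\psi_{n,x}(y)=2^{nd/2}\psi(2^n(y-x))$. For fixed $x$ these functions are orthonormal.

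\begin{lemma}\label{lem:qv}
For each $x\in G$ in the first line, and each $x\in O$ in the second, almost surely
\begin{align}
\lim_{J\to\infty}\frac1J\sum_{n=J+1}^{2J}W(\sigma\psi_{n,x})^2&=\sigma^2(x),\label{eq:qv1}\\
\lim_{J\to\infty}\frac1J\sum_{n=J+1}^{2J}\ip{u(t_1)}{\Delta\psi_{n,x}}^2&=\frac{\sigma^2(x)}{\theta^2(x)}.\label{eq:qv2}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:qv}.
\end{proof}

The next lemma is the elementary part of the Feldman--H\'ajek theorem, in the form that we need.

\begin{lemma}\label{lem:partner}
Suppose that $\bP_\fm$ and $\bP_{\wt\fm}$ are not mutually singular. Then there is $C>0$ such that for every $f\in L^2(G)$ one can find $\wt f\in L^2(\wt G)$ with
\begin{equation}\label{eq:partner}
\|\wt f\|\le C\|f\|,\qquad a_{t_j}(L)f=a_{t_j}(\wt L)\wt f\ \text{ on }O,\quad j=1,2.
\end{equation}
The same holds with the two models exchanged.
\end{lemma}

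\begin{proof}
For $\varphi=(\varphi_1,\varphi_2)\in C_c^\infty(O)^2$ let $A\varphi=a_{t_1}(L)\varphi_1+a_{t_2}(L)\varphi_2$ and $Y(\varphi)=\sum_j\ip{u(t_j)}{\varphi_j}$. By \eqref{eq:mild}, $Y(\varphi)$ is centered Gaussian. Its standard deviation is comparable to $\|A\varphi\|$ under $\bP_\fm$, and to $\|\wt A\varphi\|$ under $\bP_{\wt\fm}$.

We claim that $\|A\varphi\|\le C\|\wt A\varphi\|$. Otherwise there are $\varphi^n$ with $\|A\varphi^n\|\ge n^2$ and $\|\wt A\varphi^n\|\le n^{-2}$. By the Borel--Cantelli lemma, the event $\{Y(\varphi^n)\to0\}$ then has probability zero under $\bP_\fm$ and one under $\bP_{\wt\fm}$, contrary to the assumption.

Thus $\wt A\varphi\mapsto\ip{f}{A\varphi}$ is a well-defined linear functional of norm at most $C\|f\|$. Its Riesz representative $\wt f$ satisfies \eqref{eq:partner}.
\end{proof}

The limit \eqref{eq:qv2} identifies only the ratio $\sigma/\theta$. The second snapshot separates the two coefficients.

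\begin{proposition}\label{prop:local}
Let $\wt G$ be bounded, and suppose that \eqref{eq:partner} can be solved for every $f\in L^2(G)$, with a constant independent of $f$. Then $\wt\theta\ge\theta$ on $O$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

We arrive at the main result of the paper.

\begin{theorem}\label{th:main}
Let $d\ge2$, and let $\fm=(G,\theta,\sigma)$ and $\wt\fm=(\wt G,\wt\theta,\wt\sigma)$ be two distinct models. Assume that
\begin{enumerate}[(i)]
\item $G$ and $\wt G$ are bounded, or
\item $\sigma=\wt\sigma$ on $O$.
\end{enumerate}
Then $\bP_\fm$ and $\bP_{\wt\fm}$ are mutually singular.
\end{theorem}

\begin{proof}
Suppose that they are not. Then a statistic that is almost surely constant under each of the two laws has the same value under both. In case (ii) this and \eqref{eq:qv2} give $\theta=\wt\theta$ on $O$. In case (i) the same equality follows from Lemma~\ref{lem:partner} and Proposition~\ref{prop:local}, applied in both directions.

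Subtracting the two identities in \eqref{eq:partner} gives the remaining hypothesis of Theorem~\ref{th:rigid}. Therefore $G=\wt G$ and $L=\wt L$.

Let $x\in G$, and let $n$ be so large that $\psi_{n,x}$ is supported in $G$. By Lemma~\ref{lem:cont} there are $\varphi_i\in C_c^\infty(O)$ with $\|b(L)\varphi_i-\psi_{n,x}\|<2^{-i}$. Then
\begin{equation}\label{eq:noise}
\lim_{i\to\infty}\ip{u(t_2)-u(t_1)}{\varphi_i}=W(\sigma\psi_{n,x})\quad\text{a.s.}
\end{equation}
In the second model the same test functions produce $W(\wt\sigma\psi_{n,x})$. By \eqref{eq:qv1}, one and the same statistic equals $\sigma^2(x)$ under $\bP_\fm$ and $\wt\sigma^2(x)$ under $\bP_{\wt\fm}$. Hence $\sigma=\wt\sigma$, and the models are not distinct.
\end{proof}

\subsection{Discrete observations of $u$}\label{sec:discrete}

In this subsection $d\in\{2,3\}$. The solution is sampled on the nested grids
\[
\Upsilon_N=\{t_1,t_2\}\times\big(O\cap2^{-N}\bZ^d\big),\qquad N\ge1.
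\]
A set $\cM$ of models, endowed with a metric, is called a \emph{continuous family} if it has the following property. Whenever $\fm_n=(G_n,\theta_n,\sigma_n)$ converges to $\fm=(G,\theta,\sigma)$, there are diffeomorphisms $\Psi_n$ of $\bR^d$, defined for large $n$, such that $\Psi_n(G)=G_n$, the functions $\Psi_n-\mathrm{id}$ and $\theta_n\circ\Psi_n-\theta$ tend to zero uniformly with each of their derivatives, and $\sigma_n\circ\Psi_n\to\sigma$ uniformly.

\begin{lemma}\label{lem:points}
For $t>0$ and $x\in O$ there is $k_{t,x}\in L^2(G)$ such that $\ip{k_{t,x}}{f}=(a_t(L)f)(x)$ for all $f\in L^2(G)$, and $\|k_{t,x}-k_{t,y}\|\le C|x-y|^{1/2}$. On a continuous family, the maps $\fm\mapsto k_{t,x}$ and $\fm\mapsto F(L)\varphi$, and their products with $\sigma$, are continuous into $L^2(\bR^d)$. Here $F$ is any bounded continuous function and $\varphi\in C_c^\infty(O)$.
\end{lemma}

\begin{proof}
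See Appendix~\ref{app:points}.
\end{proof}

The point values of the solution are $u(t,x)=W(\sigma k_{t,x})$. We write $D$ for the array of these values on $\bigcup_N\Upsilon_N$.

For an uncountable family, pairwise singularity does not by itself provide an estimator, since the separating event depends on the pair. We have to show that one realization excludes all wrong models at once. We do this for models of two types:
\begin{itemize}
\item[(S)] $G$ is bounded and all eigenvalues of $L$ are simple;
\item[(C)] $L$ has no eigenvalues.
\end{itemize}
We call $\cM$ \emph{admissible} if it is a continuous family, it is a countable union of compact sets, each of its members is of type (S) or (C), and $\sigma|_O$ is the same for all members.

\begin{remark}\label{rem:types}
If $G=\bR^d$ and $\theta$ is constant outside a compact set, then (C) holds by Rellich's uniqueness theorem and unique continuation. For example, take all such $\theta$ in a fixed Gevrey class of order greater than one, and all positive Lipschitz $\sigma$ that are prescribed on $O$ and constant outside a compact set. By the Arzel\`a--Ascoli theorem this is an admissible family.

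For a fixed bounded $G$, property (S) holds for a residual set of $\theta$, by the usual splitting argument; cf.\ \cite{Uhlenbeck1976}. Indeed, let $v,w$ be orthonormal eigenfunctions for the same eigenvalue. If no perturbation of $\theta$ splits it to first order, then $|\nabla v|=|\nabla w|$ and $\nabla v\cdot\nabla w=0$ on $\overline G$. On $\partial G$ both gradients are normal, so both vanish there. This contradicts uniqueness for the Cauchy problem.
\end{remark}

For models of type (C), a single realization reveals the norm $\|b(L)\varphi\|$ up to constants.

\begin{lemma}\label{lem:ergodic}
Assume \textup{(C)}, and put $\sigma_-=\inf\sigma$ and $\sigma_+=\sup\sigma$. For each $h\in L^2(G)$, almost surely
\[
\frac{\sigma_-^2}{2}\|h\|^2\le\limsup_{J\to\infty}\frac1J\sum_{n=1}^JW\big(\sigma\cos(nL)h\big)^2\le\sigma_+^2\|h\|^2 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ergodic}.
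\end{proof}

\begin{proposition}\label{prop:bayes}
Let $\Pi$ be a Borel probability measure on an admissible family $\cM$. If $\fm$ is drawn from $\Pi$, independently of $W$, then $\fm$ is almost surely equal to a measurable function of $D$.
\end{proposition}

\begin{proof}
We realize the noise as $W(h)=\sum_i\xi_i\ip{h}{e_i}$, with an orthonormal basis $(e_i)$ and independent standard normal variables $\xi=(\xi_i)$, and we put $W(h)=0$ if the series diverges. Then $W(h)$ is jointly Borel in $(h,\xi)$. All spaces involved are standard Borel. So we can construct a second pair $(\wt\fm,\wt\xi)$ which, given $D$, is an independent copy of $(\fm,\xi)$. The two pairs have the same law, and almost surely they produce the same array $D$. It suffices to prove that $\fm=\wt\fm$ almost surely, because the conditional law of $\fm$ given $D$ is then a point mass.

Below we use countably many properties that hold almost surely for each fixed model. By Lemma~\ref{lem:points} and the last paragraph of its proof, they define Borel sets of pairs $(\fm,\xi)$. By Fubini's theorem they hold almost surely for both pairs. We work on this event. Fix a countable set $\cD\subset C_c^\infty(O)$ that is dense in $L^2(O)$.

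\smallskip\noindent
\textit{Step 1: common statistics.} Since $a_t(L)\varphi=\int\varphi(x)k_{t,x}\dif x$, the Riemann sums over $\Upsilon_N$ approximate $\ip{u(t_j)}{\varphi}$ with root mean square error $O(2^{-N/2})$, and hence almost surely. Applying \eqref{eq:qv2} at the rational points of $O$, and using $\sigma=\wt\sigma$ on $O$, we get $\theta=\wt\theta$ on $O$.

Let $F$ be bounded and continuous. The functions $b(\lambda)q(\lambda)/(1+\lambda)$, with $q$ a polynomial, are dense in $C_0([0,\infty))$, because a measure annihilating them vanishes by the moment argument of Lemma~\ref{lem:cont}. So there are polynomials $q_i$, depending only on $F$, with $|bq_i-F|\le2^{-i}(1+\lambda)$. For $\varphi\in\cD$ it follows that
\[
W(\sigma F(L)\varphi)=\lim_{i\to\infty}\ip{u(t_2)-u(t_1)}{q_i(L)\varphi}\quad\text{a.s.}
\]
The test functions $q_i(L)\varphi$ and $q_i(\wt L)\varphi$ are equal. Therefore, for $F$ in any fixed countable family,
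\begin{equation}\label{eq:same}
W(\sigma F(L)\varphi)=\wt W(\wt\sigma F(\wt L)\varphi),\qquad\varphi\in\cD.
\end{equation}
We use the functions $\cos(n\lambda)b(\lambda)$, $n\ge1$, and the family $\cF$ of tent functions based on intervals with rational endpoints.

\smallskip\noindent
\textit{Step 2: both models are of type \textup{(C)}.} Lemma~\ref{lem:ergodic} with $h=b(L)\varphi$, together with \eqref{eq:same}, gives
\[
\sigma_-^2\|b(L)\varphi\|^2\le2\wt\sigma_+^2\|b(\wt L)\varphi\|^2
\]
for $\varphi\in\cD$, and by density for all $\varphi\in L^2(O)$. As in Lemma~\ref{lem:partner}, the Riesz theorem provides, for every $f\in L^2(G)$, some $\wt f\in L^2(\wt G)$ with $b(L)f=b(\wt L)\wt f$ on $O$. The same holds with the models exchanged. By Theorem~\ref{th:rigid}, $G=\wt G$ and $\theta=\wt\theta$.

\smallskip\noindent
\textit{Step 3: one model, say $\fm$, is of type \textup{(S)}.} Almost surely, the right side of \eqref{eq:same} is nonzero whenever $F(\wt L)\varphi\ne0$. If $\wt\fm$ were of type (C), the $\wt L$-spectral measure of a nonzero $\varphi\in\cD$ would charge an open rational interval free of eigenvalues of $L$. The tent function on that interval would contradict \eqref{eq:same}. So $\wt\fm$ is also of type (S).

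Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $L$, let $v_k$ be normalized eigenfunctions, and put $\zeta_k=W(\sigma v_k)$. For a fixed model, $\zeta_k$ is Gaussian with variance in $[\sigma_-^2,\sigma_+^2]$. By the Borel--Cantelli lemma there is a random finite $C$ such that
\begin{equation}\label{eq:poly}
C^{-1}k^{-2}\le|\zeta_k|,\ |\wt\zeta_k|\le Ck,\qquad k\ge1 .
\end{equation}
For $F\in\cF$, identity \eqref{eq:same} says that $\sum_kF(\lambda_k)\zeta_kv_k=\sum_kF(\wt\lambda_k)\wt\zeta_k\wt v_k$ on $O$. No eigenfunction vanishes on $O$, by Lemma~\ref{lem:cont}. Choosing $F$ so as to isolate one point of the union of the two spectra, we find that $\lambda_k=\wt\lambda_k$ and $v_k=c_k\wt v_k$ on $O$, where $c_k=\wt\zeta_k/\zeta_k$. By \eqref{eq:poly}, both $c_k$ and $1/c_k$ are $O(k^3)$.

If $f\in C_c^\infty(G)$, then $\ip{f}{v_k}$ decays faster than any power of $\lambda_k$, and so, by Weyl's law, faster than any power of $k$. Hence $\wt f=\sum_kc_k\ip{f}{v_k}\wt v_k$ belongs to $L^2(\wt G)$, and $b(L)f=b(\wt L)\wt f$ on $O$. The same holds with the models exchanged. Again Theorem~\ref{th:rigid} gives $G=\wt G$ and $\theta=\wt\theta$.

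\smallskip\noindent
\textit{Step 4: the volatility.} In \eqref{eq:noise}, let $\varphi_i$ be the first element of $\cD$ with the required accuracy. This choice is Borel in $\fm$ and depends only on $L$, which equals $\wt L$. Thus $W(\sigma\psi_{n,x})=\wt W(\wt\sigma\psi_{n,x})$ for every rational $x\in G$ and all large $n$. By \eqref{eq:qv1} and continuity, $\sigma=\wt\sigma$.
\end{proof}

To pass from priors to an estimator that works at every model, we use a separation argument that goes back to Kraft and Le Cam \cite{Kraft1955}.

\begin{theorem}\label{th:est}
Let $d\in\{2,3\}$ and let $\cM$ be an admissible family. There are $\cM$-valued estimators $\wh\fm_N=(\wh G_N,\wh\theta_N,\wh\sigma_N)$, depending only on the values of $u$ on $\Upsilon_N$, such that for every true model $\fm\in\cM$,
\[
\lim_{N\to\infty}\wh\fm_N=\fm\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Since $\cM$ is separable and metrizable, we may regard it as a topological subspace of the Hilbert cube $Q$, a compact convex subset of $\ell^2$. Let $\cH$ be the convex set of continuous $Q$-valued functions of finitely many entries of $D$, and put
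\[
R(H,\fm)=\bE_\fm\|H(D)-\fm\|_{\ell^2}^2,\qquad H\in\cH .
\]
This risk is convex in $H$. It is continuous in $\fm$, because the covariances of the samples are continuous by Lemma~\ref{lem:points}.

We claim that $\inf_{H}\max_{\fm\in K}R(H,\fm)=0$ for every nonempty compact $K\subset\cM$. Suppose that the infimum is $\varepsilon>0$. Then the convex set $\{\chi\in C(K):\chi\ge R(H,\cdot)\text{ for some }H\}$ is disjoint from the open convex set $\{\chi\in C(K):\max\chi<\varepsilon\}$. A functional separating them is necessarily positive. After normalization it is a probability measure $\Pi$ on $K$ with $\int R(H,\fm)\,\Pi(\mathrm d\fm)\ge\varepsilon$ for all $H\in\cH$. However, under the prior $\Pi$ the model is a measurable function of $D$, by Proposition~\ref{prop:bayes}. This function can be approximated in mean square by continuous functions of finitely many entries, and projecting them onto $Q$ does not increase the error. This contradiction proves the claim.

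Write $\cM$ as an increasing union of compact sets $K_n$. Choose $H_n\in\cH$ with $R(H_n,\cdot)\le2^{-n}$ on $K_n$, and $N_1<N_2<\cdots$ such that $H_n$ uses only $\Upsilon_{N_n}$. For $N_n\le N<N_{n+1}$, let $\wh\fm_N$ be the first point nearest to $H_n(D)$ in a fixed finite $2^{-n}$-net of $K_n$. For $N<N_1$ take any fixed model. Every $\fm$ belongs to $K_n$ for large $n$. Hence $\sum_nR(H_n,\fm)<\infty$, and $H_n(D)\to\fm$ almost surely. Finally, $\|\wh\fm_N-\fm\|_{\ell^2}\le2\|H_n(D)-\fm\|_{\ell^2}+2^{-n}$ for large $n$.
\end{proof}

\subsection{The case of closed manifolds}\label{sec:manifold}

Now let $(X,g)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, let $L=-\Delta_g$, and let $\sigma$ be positive and continuous. Consider $\partial_tu=\Delta_gu+\sigma\dot W$ with $u(0,\cdot)=0$, where $W$ is isonormal on $L^2(X,\mathrm{vol}_g)$. We regard $O$ as a coordinate patch of $X$. The observer does not know the metric on $O$, and records
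\[
\int_Ou(t_j,x)\varphi(x)\dif x=W\Big(\sigma\,a_{t_j}(L)\big(\varphi/\sqrt{\det g}\big)\Big),\qquad j=1,2,\quad\varphi\in C_c^\infty(O).
\]

\begin{theorem}\label{th:manifold}
If the laws of these observations for $(X,g,\sigma)$ and $(\wt X,\wt g,\wt\sigma)$ are not mutually singular, then there is an isometry $\Phi$ of $X$ onto $\wt X$ such that $\Phi|_O=\mathrm{id}$ and $\wt\sigma\circ\Phi=\sigma$.
\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{lem:cont}, \ref{lem:ball} and \ref{lem:partner} apply as they stand, with $g=\wt g$ in place of $\theta=\wt\theta$. At the end of Appendix~\ref{app:local} we check that the proof of Proposition~\ref{prop:local} gives $g=\wt g$ on $O$. So for every $f\in L^2(X)$ there is $Uf\in L^2(\wt X)$ with $f\sim Uf$ on $O$, and it is unique by Lemma~\ref{lem:cont}. The map $U$ is a bounded linear bijection. Uniqueness gives $UF(L)=F(\wt L)U$, so $U$ maps each eigenspace of $L$ onto the eigenspace of $\wt L$ with the same eigenvalue.

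Let $S$ be the set of points of $X$ that have a neighborhood $V$ and an isometry $\Phi$ of $V$ onto an open subset of $\wt X$ such that
\begin{equation}\label{eq:glue}
(Uv)\circ\Phi=v\ \text{ on }V\quad\text{for every eigenfunction $v$ of $L$}.
\end{equation}
Eigenfunctions separate the points of a closed manifold. Hence these local maps agree on overlaps and define an injective local isometry $\Phi:S\to\wt X$. Moreover, $O\subset S$ and $\Phi|_O=\mathrm{id}$.

Let $10\rho$ be the smaller of the two injectivity radii, and let $p\in S$. Identify a neighborhood $V$ of $p$ with $\Phi(V)$. Expanding in eigenfunctions, we see from \eqref{eq:glue} that $f\sim Uf$ on $V$ for all $f$. As in the proof of Theorem~\ref{th:rigid}, Lemma~\ref{lem:ball} yields \eqref{eq:incl} in both directions. Proposition~\ref{prop:geom} then gives an isometry on $B(p,\rho)$ that agrees with $\Phi$ near $p$. By elliptic unique continuation, it satisfies \eqref{eq:glue} on all of $B(p,\rho)$. Thus $B(p,\rho)\subset S$, and $S=X$ by connectedness. The image $\Phi(X)$ is open and compact, so it equals $\wt X$.

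We may now identify the two manifolds. The last paragraph of the proof of Theorem~\ref{th:main}, with $(\det g)^{-1/4}\psi_{n,x}$ in a local chart in place of $\psi_{n,x}$, gives $\sigma=\wt\sigma$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We show that Theorem~\ref{th:main} is sharp in two respects. First, one snapshot identifies nothing at a positive distance from the window.

\begin{proposition}\label{prop:one}
Let $d\ge1$ and let $G,\wt G$ be bounded. Suppose that $\theta=\wt\theta$ and $\sigma=\wt\sigma$ on an open set $V$ with $\overline O\subset V\subset G\cap\wt G$. Then, for each $t>0$, the two laws of $u(t,\cdot)|_O$ are equivalent.
\end{proposition}

Second, in dimension one even continuous observation in time may be insufficient. This happens for the constant coefficient model of \cite{CK2022}. The obstruction is the isospectral flexibility familiar from half-inverse Sturm--Liouville problems; cf.\ \cite{HL1978}.

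\begin{proposition}\label{prop:1d}
Let $G=(0,\pi)$, $\sigma\equiv1$, and $O\subset(0,\ell)$ with $\ell<\pi/2$. There is a smooth positive function $\wt\theta\not\equiv1$ on $[0,\pi]$ such that the laws of $\{u(t,x):t>0,\ x\in O\}$ under $(G,1,1)$ and $(G,\wt\theta,1)$ are equivalent.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:counter}.

\section{Concluding remarks}\label{sec:future}

Averaging a quadratic variation over time does not improve its asymptotic variance \cite{CK2022}. Nevertheless, for $d\ge2$ a second observation time changes the experiment from a local one into a global one. The additional information lies in the smooth field $u(t_2)-u(t_1)$, which quadratic variations do not see.

Several questions remain open. Theorem~\ref{th:est} is an existence result for noiseless samples, and it gives neither an algorithm nor a rate. Since the proof relies on unique continuation, we expect severe instability under measurement errors. The theorem also does not cover families containing models with multiple eigenvalues. In that case a realization shows only one vector of each eigenspace, and we have proved only pairwise singularity. Finally, we do not know whether knowledge of $\sigma$ on $O$ can be dropped from Theorem~\ref{th:est}, or from Theorem~\ref{th:main} for unbounded domains.

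\appendix
\section{Appendix}

We give the postponed proofs in the order in which the statements appeared, and then list the results quoted from the literature.

\subsection{Proof of Proposition~\ref{prop:geom}}\label{app:geom}

Choose $\varepsilon\in(0,\rho/2)$ with $B(p,2\varepsilon)\subset V$. The two exponential maps at $p$ agree on vectors of length less than $2\varepsilon$. So $\Phi$ is a diffeomorphism, equal to the identity on $B(p,2\varepsilon)$.

\smallskip\noindent
\textit{Step 1.} We prove that
\begin{equation}\label{eq:dist}
\sd(z,y)=\wt\sd(z,\Phi(y))\qquad\text{for }z\in B(p,\varepsilon),\quad\varepsilon<\sd(p,y)<\rho .
\end{equation}
Write $y=\exp_p(sv)$ with $|v|_g=1$ and $s\in(\varepsilon,\rho)$. Put $\wt y=\Phi(y)$ and $z_0=\exp_p(\varepsilon v)\in V$. Since $\wt\sd(z,\wt y)<\varepsilon+s<2\rho$, we can take any $r$ with $\wt\sd(z,\wt y)<r<2\rho$. For $0<\delta<\rho$ consider the compact sets
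\[
K_\delta=\big\{x:\ \wt\sd(z_0,x)\le s-\varepsilon+\delta,\ \ \wt\sd(p,x)\ge s\big\}.
\]
A point $x$ in all of them satisfies $s\le\wt\sd(p,x)\le\varepsilon+\wt\sd(z_0,x)\le s$. The broken geodesic from $p$ through $z_0$ to $x$ is then minimizing. Hence it has no corner, and $x=\wt y$. By compactness, $K_\delta\subset\wt B(z,r)$ for some $\delta>0$. Consequently
\[
\wt B(z_0,s-\varepsilon+\delta)\subset\wt B(p,s)\cup\wt B(z,r),
\]
and \eqref{eq:incl} gives $B(z_0,s-\varepsilon+\delta)\subset\overline{B(p,s)}\cup\overline{B(z,r)}$. For $0<\eta<\delta$, the point $\exp_p((s+\eta)v)$ belongs to the left side, and its distance from $p$ is $s+\eta>s$. So its distance from $z$ is at most $r$. Letting $\eta\to0$ and then $r\to\wt\sd(z,\wt y)$, we obtain $\sd(z,y)\le\wt\sd(z,\wt y)$. The reverse inequality follows by symmetry.

\smallskip\noindent
\textit{Step 2.} Fix $y$ as above, and let $w_0$ be the velocity at $y$ of the unit speed radial geodesic from $p$. For every unit vector $w$ at $y$ close to $w_0$, the point $z=\exp_y(-sw)$ lies in $B(p,\varepsilon)$. Since $s$ is less than the injectivity radius at $z$, we have $\sd(z,y)=s$, and $\sd(z,\cdot)$ is smooth near $y$ with differential $g(w,\cdot)$ at $y$. By \eqref{eq:dist}, $\wt\sd(z,\Phi(y))=s$. So $\wt\sd(z,\cdot)$ is smooth near $\Phi(y)$, and its differential has $\wt g$-length one.

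Differentiating \eqref{eq:dist} in $y$, we find that the covector $g(w,\cdot)$ has length one for $\Phi^*\wt g$ as well as for $g$. The two dual quadratic forms at $y$ thus agree on an open cone, and hence they are equal. So $\Phi^*\wt g=g$ on $B(p,\rho)$. \qed

\subsection{Proofs of results from Section~\ref{sec:stats}}

\subsubsection{Proof of Lemma~\ref{lem:qv}}\label{app:qv}

Let $T$ be a bounded operator on $L^2$ such that $\|T\psi_{n,x}\|^2\to c$. The covariance matrix of the variables $W(T\psi_{n,x})$, $J<n\le2J$, has eigenvalues $\kappa_i\in[0,\|T\|^2]$. The sum of their squares is distributed as $\sum_{i=1}^J\kappa_i\xi_i^2$, with independent standard normal $\xi_i$. So its fourth central moment is $O(J^2)$. By the Borel--Cantelli lemma, $J^{-1}\sum_{n=J+1}^{2J}W(T\psi_{n,x})^2\to c$ almost surely. Multiplication by $\sigma$ gives \eqref{eq:qv1}.

For $\varphi\in C_c^\infty(O)$ we have $-\Delta\varphi=L(\varphi/\theta)-\dv(\varphi\nabla\log\theta)$. Therefore
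\[
a_{t_1}(L)(-\Delta\varphi)=\frac\varphi\theta-R\varphi,\qquad
R\varphi:=e^{-t_1L}\frac\varphi\theta+a_{t_1}(L)\dv(\varphi\nabla\log\theta).
\]
The transpose of $R$ sends $f$ to the restriction of $\theta^{-1}e^{-t_1L}f-\nabla\log\theta\cdot\nabla a_{t_1}(L)f$ to $O$. By interior regularity it is bounded from $L^2(G)$ to $H^1(O)$. Hence $R$ extends to a compact operator from $L^2(O)$ to $L^2(G)$. An orthonormal sequence tends weakly to zero, so $\|R\psi_{n,x}\|\to0$. The choice $T\varphi=\sigma(\varphi/\theta-R\varphi)$ gives \eqref{eq:qv2}. \qed

\subsubsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

We allow complex functions in \eqref{eq:partner}, by treating real and imaginary parts separately. Suppose that the conclusion is false. Then there are numbers $\alpha,\beta$ and a real $\chi\in C_c^\infty(O)$ with $\|\chi\|=1$ such that $\wt\theta<\alpha<\beta<\theta$ on the support of $\chi$. Put $e_\mu(x)=\chi(x)e^{i\mu x_1}$, and let $\mu\to\infty$.

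For each $n$ we have $(\mu^{-2}L)^ne_\mu=\theta^ne_\mu+O(\mu^{-1})$ in $L^2$. By the method of moments, the spectral measure $\nu_\mu$ of $e_\mu$ for $\mu^{-2}L$ converges weakly to the image of $\chi^2\dif x$ under $\theta$. The limit has compact support in $(\beta,\infty)$. With $f_\mu=1_{[\beta\mu^2,\infty)}(L)e_\mu$, it follows that
\begin{equation}\label{eq:positive}
\mu^2\ip{a_{t_1}(L)f_\mu}{e_\mu}=\int_{[\beta,\infty)}\frac{1-e^{-t_1\mu^2y}}{y}\,\nu_\mu(\mathrm dy)\longrightarrow\int\frac{\chi^2}{\theta}\dif x>0 .
\end{equation}
The same moment argument for $\wt L$ gives
\begin{equation}\label{eq:high}
\big\|1_{(\alpha\mu^2,\infty)}(\wt L)e_\mu\big\|\longrightarrow0 .
\end{equation}

Let $\wt f_\mu$ correspond to $f_\mu$ in \eqref{eq:partner}, so that $\|\wt f_\mu\|\le C$. Put $h_\mu=1_{[0,\beta\mu^2]}(\wt L)b(\wt L)\wt f_\mu$. On $O$ we have
\[
h_\mu=b(L)f_\mu-1_{(\beta\mu^2,\infty)}(\wt L)b(\wt L)\wt f_\mu .
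\]
As $b$ is decreasing, $\|h_\mu\|_{L^2(O)}\le(1+C)b(\beta\mu^2)$. The spectral inequality, Theorem~\ref{th:spectral}, gives $\|h_\mu\|\le C_1e^{C_1\mu}b(\beta\mu^2)$. Since $b(\lambda+\delta)\le e^{-t_1\delta}b(\lambda)$ for $\delta\ge0$, we conclude that
\begin{equation}\label{eq:low}
\big\|1_{[0,\alpha\mu^2]}(\wt L)\wt f_\mu\big\|\le\frac{\|h_\mu\|}{b(\alpha\mu^2)}\le C_1e^{C_1\mu-t_1(\beta-\alpha)\mu^2}.
\end{equation}
Now split the spectrum of $\wt L$ at $\alpha\mu^2$ and use $a_{t_1}(\lambda)\le\min(t_1,1/\lambda)$. This gives
\[
\mu^2\big|\ip{a_{t_1}(\wt L)\wt f_\mu}{e_\mu}\big|\le t_1\mu^2\big\|1_{[0,\alpha\mu^2]}(\wt L)\wt f_\mu\big\|+\frac C\alpha\big\|1_{(\alpha\mu^2,\infty)}(\wt L)e_\mu\big\|,
\]
which tends to zero by \eqref{eq:high} and \eqref{eq:low}. But $a_{t_1}(\wt L)\wt f_\mu=a_{t_1}(L)f_\mu$ on the support of $e_\mu$. This contradicts \eqref{eq:positive}. \qed

\smallskip
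On closed manifolds, suppose that $|\omega|^2_{\wt g}<\alpha<\beta<|\omega|_g^2$ on the support of $\chi$, for some constant covector $\omega$. Use $e_\mu=\chi e^{i\mu\omega\cdot x}$ for $L$, and $\wt e_\mu=(\det g/\det\wt g)^{1/2}e_\mu$ for $\wt L$. Then $e_\mu\,\mathrm{vol}_g=\wt e_\mu\,\mathrm{vol}_{\wt g}$, and the argument above applies with $|\omega|_g^2$ and $|\omega|_{\wt g}^2$ in place of $\theta$ and $\wt\theta$. Hence $|\omega|_{\wt g}\ge|\omega|_g$ on $O$ for all $\omega$. If \eqref{eq:partner} can be solved in both directions, then $g=\wt g$ on $O$.

\subsubsection{Proof of Lemma~\ref{lem:points}}\label{app:points}

We have $\|a_t(L)f\|\le t\|f\|$ and $\|La_t(L)f\|\le\|f\|$. The interior $H^2$ estimate and the embedding $H^2(O)\subset C^{1/2}(\overline O)$, valid for $d\le3$, give $\|a_t(L)f\|_{C^{1/2}(\overline O)}\le C\|f\|$. The first assertion follows by duality. The constant is uniform along a convergent sequence of models.

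Let $\fm_n\to\fm$. The operators $J_nf=|\det D\Psi_n|^{1/2}f\circ\Psi_n$ are unitary on $L^2(\bR^d)$, converge strongly to the identity, and map $L^2(G_n)$ onto $L^2(G)$. For large $n$, the form of $L_n'=J_nL_nJ_n^{-1}$ has domain $H_0^1(G)$ and differs from the form of $L$ by $o(1)\|\cdot\|_{H^1}^2$. Hence $L_n'\to L$ in the norm resolvent sense, and $F(L_n')\to F(L)$ strongly for bounded continuous $F$ \cite[Section~VIII.7]{RS1980}. Therefore
\[
F(L_n)\varphi=J_n^{-1}F(L_n')J_n\varphi\longrightarrow F(L)\varphi .
\]
If $\eta$ is a smooth probability density supported within distance $\delta$ of $x$, then $\|k_{t,x}-a_t(L)\eta\|\le C\delta^{1/2}$, uniformly along the sequence. So $k_{t,x}$ converges as well. Since $J_n\sigma_nJ_n^{-1}$ is multiplication by $\sigma_n\circ\Psi_n$, the products with $\sigma$ also converge.

For use in Proposition~\ref{prop:bayes} we note that $\sigma_\pm$ and the derivatives of $\theta$ at points of $O$ are continuous in $\fm$. In an admissible family, the models of type (S) are exactly those with bounded domain, so they form a set that is both open and closed. On this set, norm resolvent convergence shows that $\lambda_k$ is continuous and that $v_k$ is continuous up to sign. The quantities $|\zeta_k|$ and $\zeta_kv_k$ do not depend on the sign. \qed

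\subsubsection{Proof of Lemma~\ref{lem:ergodic}}\label{app:ergodic}

Let $Y_n=W(\sigma\cos(nL)h)$, and let $\nu$ be the spectral measure of $h$. It has no atoms. With independent copies $W',W''$ of $W$, put
\[
Y_n^\pm=Y_n\pm\Big[W'\Big(\sqrt{\sigma_+^2-\sigma^2}\,\cos(nL)h\Big)+\sigma_+W''\big(\sin(nL)h\big)\Big].
\]
Both sequences are Gaussian with covariance $\sigma_+^2\int\cos((n-m)\lambda)\,\nu(\mathrm d\lambda)$. They are therefore stationary with atomless spectral measure, and hence ergodic by Theorem~\ref{th:gauss}(i). Since $2Y_n^2\le(Y_n^+)^2+(Y_n^-)^2$, the ergodic theorem gives the upper bound.

For the lower bound let $S_J=J^{-1}\sum_{n\le J}Y_n^2$. As $\nu(\pi\bZ)=0$,
\[
\bE S_J\ge\sigma_-^2\int\frac1J\sum_{n=1}^J\cos^2(n\lambda)\,\nu(\mathrm d\lambda)\longrightarrow\frac{\sigma_-^2}2\|h\|^2 .
\]
The covariance matrices of $(Y_n)_{n\le J}$ and $(Y_n^+)_{n\le J}$ satisfy $0\le\Gamma_J\le\Gamma_J^+$. Thus
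\[
\operatorname{Var}S_J=\frac{2}{J^2}\operatorname{tr}\Gamma_J^2\le\frac2{J^2}\operatorname{tr}(\Gamma_J^+)^2,
\]
which tends to zero by Wiener's lemma. So $S_J-\bE S_J\to0$ almost surely along a subsequence, and the lower bound follows. \qed

\subsection{Proofs of results from Section~\ref{sec:counter}}\label{app:counter}

\subsubsection{Proof of Proposition~\ref{prop:one}}

Let $H$ be the closure of $C_c^\infty(O)$ in $H^{-2}(\bR^d)$, and put $A\varphi=\sigma a_t(L)\varphi\in L^2(\bR^d)$. Fix $\chi\in C_c^\infty(V)$ equal to one near $\overline O$. On the spectrum of $L$, the function $a_t(\lambda)$ is comparable to $1/\lambda$. Hence $\|A\varphi\|$ is comparable to
\[
\|L^{-1}\varphi\|=\sup\big\{\ip{\varphi}{v}:\ v\in H^2(G)\cap H^1_0(G),\ \|Lv\|\le1\big\}.
\]
Multiplication by $\chi$ is bounded from $H^2(G)\cap H_0^1(G)$ to $H^2(\bR^d)$ and back. So this quantity is comparable to $\|\varphi\|_H$. Thus the covariance operators $A^*A$ and $\wt A^*\wt A$ are bounded and invertible on $H$.

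For $f\in L^2(\bR^d)$ we have $\ip{(A-\wt A)\varphi}{f}=\ip{\varphi}{v}$, where $v=a_t(L)(\sigma f)-a_t(\wt L)(\wt\sigma f)$. On $V$,
\[
-\dv(\theta\nabla v)=e^{-t\wt L}(\wt\sigma f)-e^{-tL}(\sigma f).
\]
Interior regularity gives $\|\chi v\|_{H^s}\le C_s\|f\|$ for every $s$, and therefore $\|(A-\wt A)\varphi\|\le C_s\|\varphi\|_{H^{-s}}$. Since $O$ is bounded, the embedding of $H$ into $H^{-s}(\bR^d)$ is Hilbert--Schmidt for $s>2+d/2$. So $A-\wt A$ is Hilbert--Schmidt, and so is $A^*A-\wt A^*\wt A$. Theorem~\ref{th:gauss}(ii) completes the proof. \qed

\subsubsection{Proof of Proposition~\ref{prop:1d}}

Let $h$ be a smooth, even, $2\pi$-periodic function that vanishes on $[-2\ell,2\ell]$. Such functions form an infinite-dimensional space, because $2\ell<\pi$. Take $h$ small in $C^1$, and let $c_k,K,q,v_k,w_k$ be as in Theorem~\ref{th:GL}. The kernel $F$ of that theorem vanishes on $[0,\ell]^2$. Hence $K(y,\cdot)=0$ for $y\le\ell$, and
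\[
q=0,\qquad w_k=\sqrt{1+c_k}\,v_k\qquad\text{on }[0,\ell].
\]
Let $m$ solve $m''=qm$ with $m(0)=1$ and $m'(0)=0$. It is positive for small $h$, and equal to one on $[0,\ell]$. Define
\[
\Lambda(y)=\int_0^ym^2(s)\dif s,\qquad\wt\theta(\Lambda(y))=m^4(y).
\]
The Liouville transformation $v\mapsto m\,(v\circ\Lambda)$ is unitary from $L^2(0,\Lambda(\pi))$ to $L^2(0,\pi)$, and it carries $\wt L$ to the Dirichlet operator $-\partial_y^2+q$. Thus $\wt L$ has eigenvalues $k^2$, and its normalized eigenfunctions equal $\sqrt{1+c_k}\,v_k$ on $[0,\ell]$.

Next we arrange that $\Lambda(\pi)=\pi$. Up to errors $O(\|h\|_{C^1}^2)$, we have $K(y,y)=h(2y)$, $q(y)=4h'(2y)$ and $m'(y)=2h(2y)$. To the same accuracy, using the symmetry $s\mapsto\pi-s$,
\[
\Lambda(\pi)-\pi=4\int_0^\pi(\pi-s)h(2s)\dif s=\pi\int_0^{2\pi}h(s)\dif s .
\]
Take linearly independent functions $h_1,h_2$ of the above kind with $\int_0^{2\pi}h_1>0$, and put $h=\varepsilon(h_1\cos\alpha+h_2\sin\alpha)$. For small $\varepsilon>0$, the number $\Lambda(\pi)-\pi$ depends continuously on $\alpha$ and has opposite signs at $\alpha=0$ and $\alpha=\pi$. Choose $\alpha$ at which it vanishes. The resulting $h$ is not constant, so some $c_k\ne0$. Hence $\wt\theta\not\equiv1$.

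On $(0,\infty)\times O$, the two solutions are distributed as
\[
\sum_{k\ge1}a_t(k^2)\,\xi_k\,v_k(x)\qquad\text{and}\qquad\sum_{k\ge1}a_t(k^2)\sqrt{1+c_k}\,\xi_k\,v_k(x),
\]
with independent standard normal $\xi_k$. Since $\sum_kc_k^2<\infty$, the laws of $(\xi_k)$ and $(\sqrt{1+c_k}\,\xi_k)$ are equivalent by Theorem~\ref{th:gauss}(ii). So are their images under the same map. \qed

\subsection{Auxiliary results}

In the first two theorems, $L$ is either the operator of a model or the operator $-\Delta_g$ on a closed connected manifold, which we then also call $G$.

\begin{theorem}[\cite{Tataru1995}; see \cite{KKL2001} for the global form]\label{th:tataru}
Let $V\subset G$ be open and nonempty. Let $w$ be a smooth solution of $(\partial_s^2+L)w=0$ in $(-T,T)\times G$ that vanishes on $(-T,T)\times V$. Then $w(s,x)=0$ whenever $|s|+\sd(x,V)<T$.
\end{theorem}

\begin{theorem}[\cite{LR1995,JL1999}; see also \cite{LRL2012}]\label{th:spectral}
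Let $G$ be a bounded domain or a closed manifold. There is $C>0$ such that $\|h\|\le Ce^{C\mu}\|h\|_{L^2(O)}$ for all $\mu\ge0$ and all $h$ in the range of $1_{[0,\mu^2]}(L)$.
\end{theorem}

\begin{theorem}[\cite{CFS1982} for (i), \cite{Bogachev1998} for (ii)]\label{th:gauss}\leavevmode
\begin{enumerate}[(i)]
\item A centered stationary Gaussian sequence with atomless spectral measure is ergodic.
\item Let two centered Gaussian linear processes, indexed by a separable Hilbert space, have bounded invertible covariance operators whose difference is Hilbert--Schmidt. Then their laws are equivalent.
\end{enumerate}
\end{theorem}

The last result is the Gel'fand--Levitan construction, in the case where only the norming constants are changed.

\begin{theorem}[\cite{GL1951,Levitan1987}]\label{th:GL}
Let $h$ be real, smooth, even and $2\pi$-periodic, with sufficiently small supremum norm. Put $v_k(y)=\sqrt{2/\pi}\sin ky$, $c_k=\int_{-\pi}^\pi h(s)\cos ks\dif s$, and
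\[
F(y,z)=h(y-z)-h(y+z)=\sum_{k\ge1}c_kv_k(y)v_k(z).
\]
Then the equation
\[
K(y,z)+F(y,z)+\int_0^yK(y,s)F(s,z)\dif s=0,\qquad0\le z\le y\le\pi,
\]
has a unique solution, which is smooth. With $q(y)=2\frac{\mathrm d}{\mathrm dy}K(y,y)$, the Dirichlet operator $-\partial_y^2+q$ on $(0,\pi)$ has eigenvalues $k^2$, $k\ge1$, and the orthonormal basis of eigenfunctions
\[
w_k(y)=\sqrt{1+c_k}\Big(v_k(y)+\int_0^yK(y,z)v_k(z)\dif z\Big).
\]
\end{theorem}

\end{document}
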